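# Existence of Solutions of Set-valued Strong Vector Equilibrium Problems under Relaxed Pseudomonotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The existence theorem of Ram and Lal for set-valued strong vector equilibrium problems assumes $C$-strong pseudomonotonicity, which forces any two points to be comparable. We show that the implication defining this property is needed only at pairs whose values pass a linear test in $\mathbb R^k$. The domain is convex, and either it is compact or a coercivity condition holds. For $k=0$ we recover their theorem, with a correction of its hemicontinuity hypothesis that is necessary for set-valued maps. For $k\ge1$ we also assume semicontinuity along polytopes, compact convex projected values, and a segment condition that is automatic for variational inequalities.

As a consequence, a vector variational inequality with finite-dimensional range on a weakly compact convex set has a strong solution whenever its operator is pseudomonotone with respect to the cone and norm continuous on polytopes. The solution can be taken properly efficient, and no scalarization of the operator need be even quasimonotone. This consequence fails when the range is an infinite-dimensional Hilbert space.

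**MSC:** 90C33; 47J20; 54C65

**Keywords:** equilibrium problem; vector variational inequality; pseudomonotone map; continuous selection

## 1. Introduction

Let $K$ be a convex subset of a topological vector space $X$, and let $C$ be a closed convex pointed cone in a second such space $Y$. For $f:K\times K\to Y$, the weak vector equilibrium problem asks for $x_0\in K$ with $f(x_0,y)\notin-\operatorname{int}C$ for all $y\in K$. The strong problem asks for
$$f(x_0,y)\notin -C\setminus\{0\},\quad\forall y\in K.$$
When $f(x,y)=T(x)(y-x)$, these are the vector variational inequalities of Giannessi [9]. Chen and Hou [3] observed that most existence results concern weak solutions, and raised the question of strong ones.

The answers known to us use three kinds of hypotheses.

The first kind requires the sets $\{x:f(x,y)\in-C\setminus\{0\}\}$ to be open, or imposes a semicontinuity that makes them open; see Fang and Huang [6] and László [15].

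The second kind reduces the problem to a scalar one by a strictly positive functional; see Daniilidis and Hadjisavvas [4], Gong [8], and Bigi, Capătă and Kassay [1]. This works for monotone maps, and for maps that are semicontinuous in the first variable on all of $K$.

The third kind is $C$-strong pseudomonotonicity:
$$f(x,y)\notin-C\setminus\{0\}\ \Rightarrow\ f(y,x)\in-C. \tag{1.1}$$
It is used by Fang and Huang [6], Kazmi and Khan [13], and Kum and Wong [14]; see also [2, 7]. Ram and Lal [18, Theorems 3.2 and 3.3] use it for set-valued maps in Hausdorff topological vector spaces.

Condition (1.1) is very restrictive. For $f(x,y)=g(y)-g(x)$ it says that $g(K)$ is totally ordered, so it excludes conflicting objectives. A vector form of Karamardian's pseudomonotonicity [12] that allows them is
$$f(x,y)\in C\ \Rightarrow\ f(y,x)\in-C. \tag{1.2}$$
However, (1.2) does not pass to scalarizations, and it does not make $y\mapsto\{x:f(y,x)\in-C\}$ a KKM-mapping. We know of no earlier theorem that obtains strong solutions on infinite-dimensional domains from (1.2) and continuity on finite-dimensional sets.

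In this paper we fix a continuous linear map $\pi:Y\to\mathbb R^k$ and require (1.1) only when $\pi f(x,y)$ lies in the closure of $\pi(C)$. For $k=0$ this is (1.1). For $Y=\mathbb R^k$ and $\pi$ the identity, it is (1.2).

Theorems 3.3 and 3.4 give strong solutions of set-valued problems for every finite $k$. For $k\ge1$ they need two further conditions, (H5) and (H6) below. Both hold for variational inequalities on weakly compact convex sets whose operator is norm continuous on polytopes. For $k=0$ our theorems contain those of Ram and Lal, once the hemicontinuity hypothesis of the latter is corrected (Remark 3.5). When $Y$ is finite-dimensional and $K$ is compact, we also obtain a strictly positive multiplier (Theorem 4.1).

The proof does not use the KKM lemma. If there is no solution, the sets $\{y:f(y,x)\notin-C\}$ are nonempty, and for $k\ge1$ they have a contractibility property, although they need not be convex. This gives continuous selections over $k$-dimensional polyhedra. A general position argument shows that such selections already contradict Brouwer's theorem. The construction of selections one skeleton at a time is classical; see Michael [17] and, for maps with open graphs or fibres, McClendon [16], Horvath [10] and Uspenskij [19].

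The paper is arranged as follows. Section 2 contains the definitions and two topological lemmas. Section 3 proves the existence theorems, with and without compactness. Section 4 treats finite-dimensional $Y$ and variational inequalities, and gives two examples.

## 2. Preliminaries

Throughout, $X$ and $Y$ are real Hausdorff topological vector spaces, $K\subset X$ is nonempty and convex, and $C\ne\{0\}$ is a closed convex pointed cone in $Y$. We assume neither local convexity nor $\operatorname{int}C\neq\emptyset$. We write $2^Y$ for the family of nonempty subsets of $Y$. Given $F:K\times K\to2^Y$, we seek $x_0\in K$ such that
$$F(x_0,y)\nsubseteq-C\setminus\{0\},\quad\forall y\in K. \tag{2.1}$$

A *polytope* is the convex hull of a nonempty finite set. It carries its Euclidean topology. For a set $\Gamma$ of pairs, we put $\Gamma(x)=\{y:(x,y)\in\Gamma\}$.

A set $W$ is *contractible in* $W'$ if $W\subset W'$ and the inclusion is homotopic to a constant map. By convention, the empty set is contractible in every nonempty set.

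**Definition 2.1.** A map $G:D\to2^Y$ is called:

(i) *$C$-lower semicontinuous* ($C$-l.s.c.) at $d$ if, for every open $V$ meeting $G(d)$, the set $G(d')$ meets $V+C$ for all $d'$ near $d$;

(ii) *$(-C)$-upper semicontinuous* ($(-C)$-u.s.c.) at $d$ if, for every open $V\supset G(d)$, we have $G(d')\subset V-C$ for all $d'$ near $d$;

(iii) *$C$-convex*, for convex $D$, if $G(td+(1-t)d')\subset tG(d)+(1-t)G(d')-C$ for all $d,d'\in D$ and $t\in[0,1]$.

By induction, the inclusion in (iii) extends to all finite convex combinations.

**Lemma 2.2.** *(a) If $G$ is $C$-l.s.c., then $\{d:G(d)\nsubseteq-C\}$ is open.*

*(b) If $G$ is $(-C)$-u.s.c. at $d$, and $V\supset G(d)$ is open with $V-C\subset V$, then $G(d')\subset V$ for all $d'$ near $d$. In particular, if $G(d)$ misses $C$, so does $G(d')$ for $d'$ near $d$.*

*Proof.* For (a), use $V=Y\setminus(-C)$, which satisfies $V+C\subset V$. Part (b) is immediate, the last assertion being the case $V=Y\setminus C$. ∎

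**Definition 2.3.** Let $k\ge0$, let $\pi:Y\to\mathbb R^k$ be continuous and linear, and let $E$ be the closure of $\pi(C)$. We call $F$ *$(C,\pi)$-pseudomonotone* if, for all $x,y\in K$,
$$\Big[\,F(x,y)\nsubseteq-C\setminus\{0\}\ \text{ and }\ \pi F(x,y)\cap E\neq\emptyset\,\Big]\ \Rightarrow\ F(y,x)\subset-C.$$
We call $F$ *$C$-pseudomonotone* if, for all $x,y\in K$,
$$F(x,y)\cap C\ne\emptyset\ \Rightarrow\ F(y,x)\subset-C. \tag{2.2}$$

For $k=0$, the first notion is the $C$-strong pseudomonotonicity of [18]. Since $C$ is pointed, every $(C,\pi)$-pseudomonotone map satisfies (2.2). The two notions coincide when $Y=\mathbb R^k$ and $\pi$ is the identity.

### Selections over Polyhedra

**Definition 2.4.** Let $D\subset X$, let $\Gamma_0\subset\dots\subset\Gamma_k\subset D\times D$, and put $\Gamma_{-1}=\emptyset$. This chain *fills at level $j$* at a point $x\in D$ if there are a neighborhood $V$ of $x$ in $D$ and a nonempty set $W$ such that
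$$V\times W\subset\Gamma_j,\qquad \Gamma_{j-1}(x')\text{ is contractible in }W\text{ for all }x'\in V.$$
It *fills* at $x$ if it does so at each level $j=0,\dots,k$.

The set of points at which a chain fills at a given level is open in $D$.

**Lemma 2.5.** *Let $L$ be a polytope, and suppose that $\Gamma_0\subset\dots\subset\Gamma_k\subset L\times L$ fills at every point of $L$. Let $P$ be a compact polyhedron of dimension at most $k$, and let $g:P\to L$ be continuous. Then there is a continuous $\sigma:P\to L$ with $(g(p),\sigma(p))\in\Gamma_k$ for all $p\in P$.*

*Proof.* For a simplex $\tau$ of a triangulation, let $\operatorname{St}\tau$ be the union of the simplices containing $\tau$. By Lebesgue's covering lemma, we can triangulate $P$ so finely that, for each $\tau$ and each $j$, the set $g(\operatorname{St}\tau)$ lies in one of the neighborhoods $V$ of level $j$.

We define $\sigma$ on the $j$-skeleton by induction, so that
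$$\sigma(\tau)\subset\Gamma_j(g(p))\quad\text{whenever }\dim\tau\le j\text{ and }p\in\operatorname{St}\tau. \tag{2.3}$$
Let $\dim\tau=j$, and take $V,W$ of level $j$ with $g(\operatorname{St}\tau)\subset V$. If $j=0$, let $\sigma(\tau)$ be any point of $W$.

If $j\geq1$, fix $p\in\tau$. This point lies in the star of every face of $\tau$, so $\sigma(\partial\tau)\subset\Gamma_{j-1}(g(p))$. The latter set is contractible in $W$. Hence $\sigma|_{\partial\tau}$ extends to a continuous map $\tau\to W$.

In both cases, $V\times W\subset\Gamma_j$ gives (2.3) for $\tau$. For simplices of lower dimension, (2.3) follows from $\Gamma_{j-1}\subset\Gamma_j$. The case $j=k$ proves the lemma. ∎

**Lemma 2.6.** *Let $L$ and $\Gamma_0\subset\dots\subset\Gamma_k$ be as in Lemma 2.5, with $\Gamma_k$ compact. For every continuous $\mu:\Gamma_k\to\mathbb R^k$, there are $x\in L$ and $\lambda\in\mathbb R^k$ such that*
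$$x\in\operatorname{co}\{y\in\Gamma_k(x):\mu(x,y)=\lambda\}.$$

*Proof.* Identify the affine hull of $L$ with $\mathbb R^n$. Let $\Lambda\subset\mathbb R^k$ be a cube containing $\mu(\Gamma_k)$, and put $Q=\Lambda\times L$. The set
$$G=\{((\mu(x,y),x),y):(x,y)\in\Gamma_k\}\subset Q\times L$$
is compact, and so is its projection $\Omega$ to $Q$. Suppose that the conclusion fails. Then $x\notin\operatorname{co}G(\omega)$ for every $\omega=(\lambda,x)\in\Omega$.

**Claim.** There is a continuous $h:Q\to L$ with
$$h(\lambda,x)\ne x,\quad\forall(\lambda,x)\in\Omega. \tag{2.4}$$

For $\delta>0$, choose finitely many $(\omega_i,y_i)\in G$, $i\geq 1$, such that the open balls of radius $\delta$ about the $\omega_i$ cover $\Omega$. Take a partition of unity $(\psi_i)_{i\ge0}$ on $Q$, with $\psi_0$ supported in $Q\setminus\Omega$ and the other $\psi_i$ supported in these balls. Fix $y_0\in L$ and put $h_\delta=\sum_i\psi_iy_i$.

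Suppose that, along a sequence $\delta\to0$, we have $h_\delta(\omega_\delta)=x_\delta$ for some $\omega_\delta=(\lambda_\delta,x_\delta)\in\Omega$. By Carathéodory's theorem, $x_\delta$ is a convex combination of $n+1$ points $y_i$ with $|\omega_i-\omega_\delta|<\delta$. Passing to a subsequence and using the compactness of $G$, we obtain $\omega=(\lambda,x)\in\Omega$ with $x\in\operatorname{co}G(\omega)$. This contradiction proves the claim.

Property (2.4) survives uniformly small changes of $h$. We may therefore take $h$ affine on each simplex of a triangulation of $Q$. We may also fix $\varepsilon\in(0,1)$ so that $h_a=(1-\varepsilon)h+\varepsilon a$ satisfies (2.4) for all $a\in L$. Define
$$q(\lambda,x)=\varepsilon^{-1}\big(x-(1-\varepsilon)h(\lambda,x)\big)\in\mathbb R^n.$$
Since $L$ has nonempty interior in $\mathbb R^n$, we can choose $a\in L$ outside $q(\tau)$ for every simplex $\tau$ with $\dim q(\tau)<n$. Each nonempty set $\tau\cap q^{-1}(a)$ is then a polytope of dimension at most $\dim\tau-n\le k$. Hence
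$$P=q^{-1}(a)=\{(\lambda,x)\in Q:h_a(\lambda,x)=x\}$$
is a compact polyhedron of dimension at most $k$, and $P\cap\Omega=\emptyset$.

Lemma 2.5, applied to $g(\lambda,x)=x$, gives a continuous $\sigma:P\to L$ with $(x,\sigma(\lambda,x))\in\Gamma_k$. By Tietze's theorem, the map $(\lambda,x)\mapsto\mu(x,\sigma(\lambda,x))$ extends from $P$ to a continuous $\nu:Q\to\Lambda$.

By Brouwer's theorem, $(\nu,h_a):Q\to Q$ has a fixed point $(\lambda,x)$. The second coordinate shows that $(\lambda,x)\in P$. The first then gives $\lambda=\mu(x,\sigma(\lambda,x))$, so $(\lambda,x)\in\Omega$. This contradicts $P\cap\Omega=\emptyset$. ∎

## 3. Existence Results for $(C,\pi)$-pseudomonotone Problems

Fix $k\ge0$ and a continuous linear map $\pi:Y\to\mathbb R^k$. We say that $F$ *satisfies* (H) if the following conditions hold:

- **(H1)** $0\in F(x,x)$ for all $x\in K$;
- **(H2)** for all $x,y\in K$, the map $t\mapsto F(x+t(y-x),y)$, $t\in[0,1]$, is $(-C)$-u.s.c. at $t=0$;
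- **(H3)** $F$ is $(C,\pi)$-pseudomonotone;
- **(H4)** $F(x,\cdot)$ is $C$-convex and $C$-l.s.c. for all $x\in K$;

and, only when $k\ge1$,

- **(H5)** the sets $\pi F(x,y)$ are compact and convex, and for every polytope $L\subset K$ the restriction of $F$ to $L\times L$ is $(-C)$-u.s.c. and its restriction to $L\times K$ is $C$-l.s.c.;
- **(H6)** if $x,y\in K$, $z=x+t(y-x)$ with $0<t<1$, and $F(z,x)\subset-C$, then $F(y,x)\subset-C$.

For $x\in K$, put
$$N(x)=\{y\in K:F(x,y)\cap C=\emptyset\},\qquad S(x)=\{y\in K:F(y,x)\nsubseteq-C\}.$$
By (2.2), $S(x)\subset N(x)$.

For a convex set $H\subset K$, let $\mathcal K(H)$ be the family of compact sets that lie in some polytope contained in $H$. This family is closed under finite unions. We call $A\subset K$ *$H$-contractible* if $A\cap H\ne\emptyset$ and every $W\in\mathcal K(H)$ with $W\subset A$ is contractible in some $W'\in\mathcal K(H)$ with $W'\subset A$.

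**Lemma 3.1.** *Let $F$ satisfy* (H), *let $H\subset K$ be convex, and let $x\in H$.*

*(a) If $F(x,y^*)\subset-C\setminus\{0\}$ for some $y^*\in H$, then $N(x)$ is $H$-contractible.*

*(b) If $N(x)$ is $H$-contractible, then $S(x)\cap H\neq\emptyset$. If in addition $k\ge1$, then $S(x)$ is $H$-contractible.*

*(c) Let $W\subset S(x)$. Suppose that $W$ is a singleton, or that $k\ge1$ and $W\in\mathcal K(K)$. Then $W\subset S(x')$ for all $x'\in K$ near $x$.*

*Proof.* (a) Since $C$ is pointed, $y^*\in N(x)$. For $y\in N(x)$ and $0\le s<1$, (H4) gives
$$F(x,(1-s)y+sy^*)\subset(1-s)F(x,y)-C,$$
and the set on the right misses $C$. Thus $N(x)$ is star-shaped about $y^*$. Given $W$, take for $W'$ the union of $\{y^*\}$ and the segments $[y,y^*]$, $y\in W$.

(b) We begin with Minty's classical argument. Let $w\in K$ and $z=x+t(w-x)$ with $0<t<1$. By (H1) and (H4),
$$0\in tF(z,w)+(1-t)F(z,x)-C.$$
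If $F(z,x)\subset-C$, it follows that $F(z,w)$ meets $C$. Hence
$$F(z,w)\cap C=\emptyset\ \Rightarrow\ z\in S(x). \tag{3.1}$$
For $w\in N(x)\cap H$, the premise of (3.1) holds for small $t$, by (H2) and Lemma 2.2(b). Therefore $S(x)\cap H\ne\emptyset$.

Now let $k\ge1$, and let $W\in\mathcal K(H)$ with $W\subset S(x)$. Since $S(x)\subset N(x)$, the set $W$ is contractible in some $W^*\in\mathcal K(H)$ with $W^*\subset N(x)$. Take a polytope $L\subset H$ containing $x$ and $W^*$. By (H5), the set
$$\{(t,w)\in[0,1]\times W^*:F(x+t(w-x),w)\cap C=\emptyset\}$$
is open in $[0,1]\times W^*$, and it contains $\{0\}\times W^*$. By compactness, it contains $\{t_0\}\times W^*$ for some $t_0\in(0,1)$. Put
$$W'=\{x+t(y-x):y\in W,\ t_0\le t\le1\}\ \cup\ \big(x+t_0(W^*-x)\big).$$
This is a compact subset of $L$. Its first part lies in $S(x)$ by (H6), and its second part lies in $S(x)$ by (3.1).

Within the first part, $W$ can be deformed radially onto $x+t_0(W-x)$. That set is contractible in the second part. So $W$ is contractible in $W'$.

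(c) For a singleton, use (H4) and Lemma 2.2(a). In the other case, let $L\subset K$ be a polytope containing $W$. By (H5), the set $\{(y,x')\in L\times K:F(y,x')\nsubseteq-C\}$ is open in $L\times K$. It contains $W\times\{x\}$, and $W$ is compact, so it contains $W\times U$ for some neighborhood $U$ of $x$. ∎

**Proposition 3.2.** *Let $F$ satisfy* (H). *Let $K_0,K_1\subset K$ be nonempty and compact, with $K_1$ convex. Suppose that*
$$\text{for each }x\in K\setminus K_0\text{ there is }y\in K_1\text{ with }F(x,y)\subset-C\setminus\{0\}. \tag{3.2}$$
*Then there is $x_0\in K_0$ such that $N(x_0)$ is not $K$-contractible.*

*Proof.* Suppose that $N(x)$ is $K$-contractible for every $x\in K_0$.

**Step 1: enlarging a chain.** A *box* is a set $A\times W$, where $A$ is closed in $K$, $W\in\mathcal K(K)$, and $W\subset S(x)$ for all $x\in A$. We consider chains $\Gamma_0\subset\dots\subset\Gamma_k\subset K\times K$ whose members are finite unions of boxes.

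Since the first factors of the boxes are closed, every $x\in K$ satisfies
$$\Gamma_j(x')\subset\Gamma_j(x)\quad\text{for all }x'\text{ near }x. \tag{3.3}$$
So, to verify filling at level $j$ at $x$, it suffices to check the contractibility in Definition 2.4 for $x'=x$.

**Claim.** Let $Z$ be closed in $K$, let $B$ be compact, and let $H$ be convex with $B\subset H\subset K$. Assume that $N(x)$ is $H$-contractible for all $x\in B\setminus Z$. Suppose that a chain fills at every point of $Z$, and that the second factors of its boxes belong to $\mathcal K(H)$. Then, by adding finitely many boxes with second factors in $\mathcal K(H)$, we can make it fill at every point of $Z\cup B$.

We treat the levels $j=0,\dots,k$ in turn, keeping the chain filling on $Z$. Let $B_j$ be the set of points of $B$ at which the current chain does not fill at level $j$. This set is compact and disjoint from $Z$.

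Let $x\in B_j$. By Lemma 3.1(b), there is a nonempty $W\in\mathcal K(H)$, with $W\subset S(x)$, in which $\Gamma_{j-1}(x)$ is contractible. For $j=0$ we take $W$ to be a singleton. By Lemma 3.1(c), (3.3) and the regularity of $K$, the point $x$ has a closed neighborhood $A$ in $K$, disjoint from $Z$, such that
$$W\subset S(x')\quad\text{and}\quad\Gamma_{j-1}(x')\subset\Gamma_{j-1}(x),\qquad\forall x'\in A.$$
Choose finitely many such boxes $A\times W$ so that the interiors of the sets $A$ cover $B_j$. Add them to each of $\Gamma_j,\dots,\Gamma_k$.

The chain now fills at level $j$ on $B$, and the lower levels are unchanged. The sections over points of $Z$ are also unchanged, so the chain still fills on $Z$. This proves the claim.

**Step 2: reduction to a polytope.** Apply the claim to the chain of empty sets, with $Z=\emptyset$, $B=K_0$ and $H=K$. Let $L_0\subset K$ be a polytope containing the second factors of the resulting boxes.

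The set $H=\operatorname{co}(K_1\cup L_0)$ is compact, being the convex hull of two compact convex sets. By (3.2) and Lemma 3.1(a), $N(x)$ is $H$-contractible for all $x\in H\setminus K_0$. Apply the claim again, with $Z=K_0$ and $B=H$.

Let $L\subset H$ be a polytope containing the second factors of all the boxes. Replace each $\Gamma_j$ by $\Gamma_j\cap(L\times L)$. We obtain a chain of compact sets that fills at every point of $L$, and
$$F(y,x)\nsubseteq-C,\quad\forall(x,y)\in\Gamma_k. \tag{3.4}$$

**Step 3: the map $\mu$.** Recall that $E$ is the closure of $\pi(C)$. Put
$$E^*=\{\xi\in\mathbb R^k:\langle\xi,e\rangle\ge0\ \ \forall e\in E\},\qquad\Theta=\{(x,y)\in\Gamma_k:\pi F(x,y)\cap E\ne\emptyset\}.$$
We construct a continuous $\mu:\Gamma_k\to E^*$ that vanishes on $\Theta$ and satisfies
$$\langle\mu(x,y),\pi v\rangle<0,\quad\forall(x,y)\in\Gamma_k\setminus\Theta,\ \forall v\in F(x,y). \tag{3.5}$$
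If $k=0$, then $\Theta=\Gamma_k$, and we take $\mu=0$.

Let $k\ge1$. The set $\Theta$ is closed, by (H5) and Lemma 2.2(b) with $V=\pi^{-1}(\mathbb R^k\setminus E)$. If $(x,y)\in\Gamma_k\setminus\Theta$, the compact convex set $\pi F(x,y)$ misses the closed convex cone $E$. Hence some unit vector $\xi\in E^*$ is negative on it. By Lemma 2.2(b) with $V=\{v:\langle\xi,\pi v\rangle<0\}$, the same $\xi$ works at all nearby points of $\Gamma_k$.

A partition of unity on the metric space $\Gamma_k\setminus\Theta$ now gives a continuous map $\xi(\cdot,\cdot)$ into $E^*$, of norm at most $1$, with $\xi(x,y)$ negative on $\pi F(x,y)$. Put $\mu=\min\{1,\operatorname{dist}(\cdot,\Theta)\}\,\xi$ outside $\Theta$, and $\mu=0$ on $\Theta$. This map has the required properties.

**Step 4: the contradiction.** By Lemma 2.6, there are $x\in L$, $\lambda\in E^*$ and a convex combination $x=\sum_it_iy_i$ with $t_i>0$, $(x,y_i)\in\Gamma_k$ and $\mu(x,y_i)=\lambda$ for all $i$. By (H1) and (H4),
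$$\sum_it_iv_i\in C\quad\text{for some }v_i\in F(x,y_i). \tag{3.6}$$

If $\lambda\ne0$, no pair $(x,y_i)$ lies in $\Theta$. Then (3.5) gives $\langle\lambda,\pi\sum_it_iv_i\rangle<0$. This contradicts (3.6), because $\lambda\in E^*$.

If $\lambda=0$, every pair $(x,y_i)$ lies in $\Theta$, by (3.5). Then (H3) and (3.4) give $F(x,y_i)\subset-C\setminus\{0\}$ for all $i$. This contradicts (3.6), because $C$ is pointed. ∎

**Theorem 3.3.** *Let $X,Y$ be Hausdorff topological vector spaces, and let $K\subset X$ be nonempty, convex and compact. Suppose that, for some $k\ge0$ and some continuous linear $\pi:Y\to\mathbb R^k$, the map $F:K\times K\to2^Y$ satisfies* (H1)–(H4), *and also* (H5) *and* (H6) *if $k\ge1$. Then there is $x_0\in K$ such that*
$$F(x_0,y)\nsubseteq-C\setminus\{0\},\quad\forall y\in K.$$

*Proof.* Proposition 3.2, with $K_0=K_1=K$, gives a point $x_0$ for which $N(x_0)$ is not $K$-contractible. By Lemma 3.1(a), $x_0$ solves (2.1). ∎

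**Theorem 3.4.** *In Theorem 3.3, replace the compactness of $K$ by the existence of nonempty compact sets $K_0,K_1\subset K$, with $K_1$ convex, that satisfy* (3.2). *Then* (2.1) *has a solution $x_0\in K_0$.*

*Proof.* The point given by Proposition 3.2 solves (2.1), again by Lemma 3.1(a). ∎

**Remark 3.5.** For $k=0$, Theorems 3.3 and 3.4 contain Theorems 3.2 and 3.3 of [18], with (H2) in place of hypothesis (ii) there. The coercivity condition of [18] implies (3.2). Indeed, if $F(y,x)\subset C\setminus\{0\}$, two applications of (2.2) give $F(x,y)\subset-C$ and $0\notin F(x,y)$.

Hypothesis (ii) of [18] asks for $(-C)$-*lower* semicontinuity at $t=0$. For single-valued maps this is the same as (H2). For set-valued maps it is insufficient. Take $K=[0,1]$, $Y=\mathbb R$, $C=[0,\infty)$, and
$$F(x,y)=\big[-|y-x|,\ \tau(x)(y-x)\big],\qquad\tau(x)=\begin{cases}-1,&x<1/2,\\ \ \ 1,&x\ge1/2.\end{cases}$$
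Then $F(x,x)=\{0\}$, and $F(x,\cdot)$ is continuous and $C$-convex. Since $\tau$ is nondecreasing, $F$ is $C$-strongly pseudomonotone. The left endpoint of $F$ is continuous, which gives hypothesis (ii) of [18]. Yet $F(x,1)=\{x-1\}$ for $x<1/2$, and $F(x,0)=\{-x\}$ for $x\ge1/2$. So (2.1) has no solution.

**Remark 3.6.** Condition (H6) follows from (H1), (H3) and (H4) whenever $F$ is positively homogeneous, in the sense that
$$F(y,y+s(x-y))=sF(y,x),\qquad 0<s\le1.$$
Indeed, let $z$ be as in (H6), with $F(z,x)\subset-C$. By (3.1), $F(z,y)$ meets $C$. By (2.2), $F(y,z)\subset-C$, and homogeneity gives $F(y,x)\subset-C$. This covers $F(x,y)=T(x)(y-x)$, with $T$ single-valued or set-valued.

Condition (H6) also holds if $F$ is single-valued, vanishes on the diagonal, and is $C$-concave in its first variable. In that case $F(z,x)\in tF(y,x)+C$.

## 4. Finite-dimensional Range and Strong Vector Variational Inequalities

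When $Y=\mathbb R^k$, we may take $\pi$ to be the identity, and (H3) becomes ordinary $C$-pseudomonotonicity. The conclusion can then be strengthened. Let
$$C^\sharp=\{\xi\in\mathbb R^k:\langle\xi,c\rangle>0\ \ \forall c\in C\setminus\{0\}\}.$$
Since $C$ is closed and pointed, $C^\sharp$ is nonempty, convex, and dense in the dual cone of $C$.

**Theorem 4.1.** *Let $K$ be a nonempty compact convex subset of $X$, let $Y=\mathbb R^k$, and let $\pi$ be the identity. Suppose that $F$ is $C$-pseudomonotone and satisfies* (H1) *and* (H4)–(H6). *Then there are $x_0\in K$ and $\xi\in C^\sharp$ such that*
$$\max_{v\in F(x_0,y)}\langle\xi,v\rangle\ge0,\quad\forall y\in K. \tag{4.1}$$
*In particular, $x_0$ solves* (2.1).

A solution with such a multiplier $\xi$ is called *properly efficient*.

*Proof.* Condition (H2) follows from (H5), so $F$ satisfies (H). By Proposition 3.2, there is $x_0$ for which $N(x_0)$ is not $K$-contractible. Consider the relation
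$$R=\{(\xi,y)\in C^\sharp\times K:\langle\xi,v\rangle<0\ \ \forall v\in F(x_0,y)\}.$$
It has the following properties.

- For fixed $\xi$, the set of related points $y$ is contained in $N(x_0)$. It is convex by (H4), and relatively open in every polytope of $K$ by (H5).
- For fixed $y$, the set of related $\xi$ is convex. It is open in $C^\sharp$, since $F(x_0,y)$ is compact. If $y\in N(x_0)$, it is nonempty, by strict separation and the density of $C^\sharp$.

Suppose that no $\xi\in C^\sharp$ satisfies (4.1). Then every $\xi\in C^\sharp$ is related to some $y$, and so $N(x_0)\ne\emptyset$. We show that $N(x_0)$ is $K$-contractible, by an argument in the spirit of Dowker [5].

Let $W\in\mathcal K(K)$ be a nonempty subset of $N(x_0)$. A finite partition of unity on $W$ gives a polytope $\Xi\subset C^\sharp$ and a continuous $a:W\to\Xi$ with $(a(y),y)\in R$. A finite partition of unity on $\Xi$ gives a continuous map $b$ from $\Xi$ into a polytope of $K$, with $(\xi,b(\xi))\in R$.

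Fix $\xi_0\in\Xi$. The two homotopies
$$(1-s)y+s\,b(a(y))\qquad\text{and}\qquad b\big((1-s)a(y)+s\xi_0\big),\qquad y\in W,\ s\in[0,1],$$
stay in $N(x_0)$, and together they contract $W$ to $b(\xi_0)$. The union of their images belongs to $\mathcal K(K)$. Thus $N(x_0)$ is $K$-contractible, a contradiction. ∎

The next result is a strong vector counterpart of the Hartman–Stampacchia theorem [11], for pseudomonotone operators.

**Corollary 4.2.** *Let $K$ be a nonempty weakly compact convex subset of a Banach space $X$, and let $Y=\mathbb R^k$. Assume one of the following.*

*(a) The map $T:K\to\mathcal L(X,\mathbb R^k)$ is norm continuous on each polytope in $K$, and*
$$T(x)(y-x)\in C\ \Rightarrow\ T(y)(y-x)\in C,\quad\forall x,y\in K. \tag{4.2}$$

*(b) The map $T:X\to\mathcal L(X,\mathbb R^k)$ is norm continuous on each polytope in $X$, and*
$$T(x)(y-x)\in C\setminus\{0\}\ \Rightarrow\ T(y)(y-x)\in C,\quad\forall x,y\in X.$$

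*Then there are $x_0\in K$ and $\xi\in C^\sharp$ with $\langle\xi,T(x_0)(y-x_0)\rangle\ge0$ for all $y\in K$. In particular,*
$$T(x_0)(y-x_0)\notin-C\setminus\{0\},\quad\forall y\in K.$$

*Proof.* (a) Give $X$ the weak topology, and put $F(x,y)=\{T(x)(y-x)\}$. Since $K$ is bounded, $F$ is continuous on $L\times K$ for every polytope $L\subset K$. Hence (H1), (H4) and (H5) hold. Condition (4.2) is $C$-pseudomonotonicity, and (H6) follows from Remark 3.6. Now apply Theorem 4.1.

(b) Suppose first that, for some $x_0\in K$, the subspace $T(x_0)X$ meets $C$ only at $0$. Separating this subspace from a compact convex base of $C$ gives $\xi\in C^\sharp$ that vanishes on it, and we are done.

Otherwise, every $x\in K$ admits $d\in X$ with $T(x)d\in C\setminus\{0\}$. Let $y\in K$ satisfy $T(x)(y-x)\in C$. For $\varepsilon>0$ we have $T(x)(y+\varepsilon d-x)\in C\setminus\{0\}$, and hence
$$T(y+\varepsilon d)(y+\varepsilon d-x)\in C.$$
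Letting $\varepsilon\to0$ gives (4.2), so (a) applies. ∎

The first example separates (4.2) from the three kinds of hypotheses described in the introduction.

**Example 4.3.** Let $X=\mathbb R^3\times\ell_2$, let $K$ be the product of the two closed unit balls, and let
$$C=\Big\{c\in\mathbb R^3:c_1\ge\sqrt{c_2^2+c_3^2}\Big\}.$$
Choose a continuous path of invertible matrices $M(t)$, $t\in[0,1]$, with $M(0)=I$ and $M(t)C=C$. Let the path pass through the rotation by a right angle about the first axis, and through a nontrivial hyperbolic rotation in the $(c_1,c_2)$-plane. The transposes of these two matrices have no common real eigenvector. Define
$$T(p,e)(u,v)=M(\|e\|)u,\qquad f(x,y)=T(x)(y-x).$$
The condition $T(x)(u,v)\in C$ is equivalent to $u\in C$, whatever $x$ is. So Corollary 4.2(a) applies.

Condition (1.1) fails for $x=0$ and $y=(u,0)\in K$ with $u\notin C\cup(-C)$. The set
$$\{x\in K:f(x,0)\in-C\setminus\{0\}\}=\{(p,e)\in K:p\in C\setminus\{0\}\}$$
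is not open in $K$.

Finally, let $\xi\neq0$ be arbitrary, and put $f_\xi=\langle\xi,f\rangle$. Choose $t$ such that $M(t)^{\mathsf T}\xi$ is not parallel to $\xi$. Then choose $u$ with $\|u\|\le1$ and
$$\langle\xi,u\rangle>0>\langle\xi,M(t)u\rangle.$$
Let $(e_n)$ be the standard basis of $\ell_2$. For $y=(u,te_1)$, both $f_\xi(0,y)$ and $f_\xi(y,0)$ are positive, so $f_\xi$ is not quasimonotone.

The points $x_n=(0,te_n)$ tend weakly to $0$, and $f_\xi(x_n,0)=0$. For $y'=(-u,0)$, the value $f_\xi(x_n,y')$ is a positive constant, whereas $f_\xi(0,y')<0$. So $f_\xi$ is neither weakly upper semicontinuous in its first variable nor pseudomonotone in the sense of Brezis.

The second example shows that $\mathbb R^k$ cannot be replaced by an infinite-dimensional Hilbert space, either in Theorem 3.3 or in Corollary 4.2(a).

**Example 4.4.** Let $K=\{x\in\ell_2:\|x\|\le1,\ x_n\ge0\ \ \forall n\}$, with the weak topology. For $x\in K$ and $n\ge1$, put
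$$r_n=\sum_{j\ge n}(x_j^2+2^{-j}),\qquad p_n(x)=\left(\frac{\sqrt{r_n}-\sqrt{r_{n+1}}}{\sqrt2}\right)^{1/2}>0.$$
This is the classical construction of a more slowly convergent series. We have $\|p(x)\|^2=\sqrt{r_1/2}\le1$, so $p(x)\in K$. The coordinates and the norm of $p(x)$ are norm continuous functions of $x$. Hence $p$ is norm continuous. Moreover,
$$\frac{x_n^2}{p_n(x)^2}\le\sqrt2\,\big(\sqrt{r_n}+\sqrt{r_{n+1}}\big)\to0. \tag{4.3}$$
In particular, $d(x)=p(x)-x\ne0$.

Let $Y=\ell_2\times\mathbb R^2$ and
$$C=\{(u,a,b):a,b\ge0,\ \|u\|^2\le ab\}.$$
This is a closed convex pointed cone with nonempty interior. Writing $d=d(x)$, define
$$T(x)v=\big(\|d\|^2v-\langle d,v\rangle d,\ -\langle d,v\rangle,\ 0\big).$$
Then $T:K\to\mathcal L(\ell_2,Y)$ is norm continuous.

If $x,y\in K$ and $T(x)(y-x)\in C$, then $y=x-s\,d(x)$ for some $s\ge0$. If $s>0$, then (4.3) shows that $y_n=(1+s)x_n-sp_n(x)$ is negative for large $n$, which is impossible. So $y=x$, and (4.2) holds.

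Thus $F(x,y)=\{T(x)(y-x)\}$ satisfies (H1)–(H6), with $\pi$ replaced by the identity of $Y$. Nevertheless,
$$T(x)(p(x)-x)=(0,-\|d(x)\|^2,0)\in-C\setminus\{0\},\quad\forall x\in K,$$
so there is no strong solution.

For $k\ge1$, we do not know whether (H6) can be omitted for general $C$-convex maps, or whether the semicontinuity in (H5) can be reduced to that in (H2) and (H4).
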